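# The Round Complexity of Equalizing Loads in Proportional Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proportional allocation splits each item $j$ among $m$ agents in proportion to $w_i f(p_{i,j})$, where $p_{i,j}$ is the item's weight for agent $i$ and $w_i$ is that agent's parameter. Cohen and Panigrahi (ICALP 2023) showed that, for every function $f$, repeatedly dividing each parameter by the agent's load equalizes the loads in the limit. For $f(p)=p^\alpha$ with $|\alpha|$ large, the limit is nearly optimal for load balancing or for the Santa Claus problem. Their bound on the rate of convergence can be exponentially small in the input size.

We determine how many rounds this iteration needs. For $f(p)=p^\alpha$ with fixed $\alpha\notin[-1,0]$ and small fixed accuracy, the worst case is $m^{1/|2\alpha+1|}$ up to logarithmic factors. For $-1<\alpha<0$, it is exponential in the input size, even with two agents. At the exponents that give nearly optimal allocations, polylogarithmically many rounds suffice. For an arbitrary continuous $f$, we identify a single quantity that determines the number of rounds up to polynomial factors, and thereby characterize the functions for which the iteration is polynomial.

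## 1 Introduction

Several learning-augmented algorithms for online allocation rely on one number per agent [LLMV20, CP23, CP25]. In the framework of Cohen and Panigrahi [CP23], agent $i$ receives a fraction of item $j$ proportional to $w_i f(p_{i,j})$. This is a *generalized proportional* (GP) allocation. When $f(p)=p^\alpha$, it is an *exponentiated proportional* (EP) allocation. The parameters to be learned are the *canonical* ones, which give every agent the same load. As $\alpha$ runs from $-\infty$ to $\infty$, this common load rises from the optimal fractional makespan to the optimal fractional Santa Claus value.

**Computing the Canonical Parameters.** To prove that canonical parameters exist, [CP23] start from $w=\mathbf 1$ and repeat the following step.

> Compute the load $\ell_i$ of every agent, and replace $w_i$ by $w_i/\ell_i$.

A round takes one pass over the items. It has no step size, and each agent needs to know only its own load. Cohen and Panigrahi also offer this iteration as an offline algorithm for the two fractional problems. We ask how many rounds it takes, and how the answer depends on $f$.

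The iteration resembles Sinkhorn's matrix scaling algorithm, but it uses *two* matrices. The entries $f(p_{i,j})$ divide the items, while the entries $p_{i,j}f(p_{i,j})$ measure the loads. The usual potential arguments for Sinkhorn's algorithm need these matrices to agree up to row and column scaling. When they disagree, an overload can circulate among the agents for a long time.

### 1.1 Our Results

Let $\kappa$ be the ratio of the largest weight to the smallest. Our first result covers every exponent.

**Theorem 1.1 (Informal).** *Fix $\alpha$ and a small accuracy. Up to factors polylogarithmic in $\kappa$ and in the numbers of agents and items, the worst-case number of rounds for EP-allocations is as follows.*

| Exponent | Rounds |
|---|---|
| $\alpha>0$ or $\alpha<-1$ | $m^{1/\lvert 2\alpha+1\rvert}$ |
| $\alpha=0$ or $\alpha=-1$ | at most one |
| $-1<\alpha<0$ | $\kappa^{\min(-\alpha,\,1+\alpha)}$ |

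For example, the ordinary proportional rule $\alpha=1$ takes about $m^{1/3}$ rounds, while $\alpha=-1/2$ takes about $\sqrt\kappa$. Outside $[-1,0]$, the power of $m$ falls as the allocation becomes sharper. At $|\alpha|=(\ln m)/\epsilon$, the iteration finds a $(1\pm O(\epsilon))$-approximate solution in a number of rounds polynomial in $1/\epsilon$ and logarithms.

**General Transformation Functions.** The slow exponents are those for which a larger weight gets a smaller share of an item but produces a larger load. This is the only cause of superpolynomial behavior. For a compact interval $I\subset(0,\infty)$, define

$$
\Gamma_f(I)=\max_{a,b\in I}\ \min\left\{\frac{f(b)}{f(a)},\ \frac{a f(a)}{b f(b)}\right\}\ \ge 1 .
$$

**Theorem 1.2 (Informal).** *For every continuous $f$, the worst-case number of rounds on instances with weights in $I$ is $\Gamma_f(I)$, up to factors polynomial in the input size and the inverse accuracy.*

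Thus the iteration is polynomial whenever $f(p)$ is nondecreasing or $pf(p)$ is nonincreasing, since then $\Gamma_f(I)=1$. Some natural rules for load balancing fail badly. The rule $f(p)=1/p$ needs no rounds at all, but $f(p)=1/(1+p)$ needs $\Omega(2^k)$ rounds with weights $2^k$ and $2^{-k}$. The rule $f(p)=e^{-p}$ needs $\Omega(e^k)$ rounds with weights $k$ and $e^{-2k}$.

**Comparison to Prior Work.** The rate proved in [CP23] is a power of a lower bound on the smallest fraction that the iteration ever assigns. Birkhoff's contraction theorem [Bir57], used as Franklin and Lorenz [FL89] used it for matrix scaling, gives about $\kappa^{\min(|\alpha|,|\alpha+1|)}$ rounds. We know of no better bound. Both are exponential in the input size, and at $|\alpha|=(\ln m)/\epsilon$ both are superpolynomial even for polynomially bounded weights. We show that the contraction bound is essentially tight for $-1<\alpha<0$. For every other exponent, we reduce the dependence on $\kappa$ to polylogarithmic.

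### 1.2 Our Techniques

**The backward walk.** The ratio between two runs of the iteration evolves by averaging. Tracing the averages back in time gives a random walk that alternates between agents and items. Oscillation corresponds to this walk being nearly periodic. We measure its aperiodicity by the overlap between its distributions in consecutive rounds.

**From overlap to convergence.** Let $N_k(t)$ be the largest increase in the logarithm of a parameter between rounds $t$ and $t+k$. Overlap gives a single agent or item that nearly attains this maximum at two consecutive times. From this we show that $N_k(t)$ satisfies a discrete heat inequality, with the lag $k$ as the space variable. The boundary condition $N_0=0$ then forces $N_1$ to decay.

**Bounding the overlap.** We compare each step of the walk with the reversal of the preceding step. This gives two average relative entropies $A$ and $B$, one for each kind of step. For EP-allocations, the weights cancel from the combination $(\alpha+1)A+\alpha B$. What remains, up to a small error, is a difference of entropies of size at most $\ln m$. The coefficients have the same sign exactly when $\alpha\notin(-1,0)$, and then $\min(A,B)\le(\ln m)/|2\alpha+1|+O(1)$. This argument needs loads that are already within a constant factor of each other. We remove that requirement by moving the starting point gradually from the canonical parameters to $\mathbf 1$.

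### 1.3 Related Work

Agrawal, Zadimoghaddam and Mirrokni [AZM18] analyze a different iteration for proportional allocation in matching. For Sinkhorn's algorithm, see [FL89, LSW00, AWR17, He26]. Acharya et al. [ASR+26] treat transport with edge-dependent losses by a scaling method with Newton steps.

Our iteration is an order-preserving homogeneous map, and its nonexpansiveness is classical [LN12]. He [He26] bounds Sinkhorn's map by a Markov chain using the inequality between the arithmetic and harmonic means, and we use the same device. Comparing a walk with its reversal is the idea behind entropy production in statistical physics [Sch76].

For *damped* nonexpansive iterations, a residual of $O(1/\sqrt t)$ was proved by Baillon and Bruck [BB96], and by Cominetti, Soto and Vaisman [CSV14] using random walks. Gaubert and Stott [GS18] give a projective version. By these results, the update $w_i\leftarrow w_i/\sqrt{\ell_i}$ converges in polynomially many rounds for every $f$. They say nothing about the undamped update, and our theorems determine when damping is needed.

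The two fractional problems can also be solved by parallel algorithms for mixed packing and covering [You01, MRWZ16, BGW26]. We make no claim to improve on those algorithms.

**Organization.** Section 2 states the results formally. Section 3 derives convergence from overlap, and Section 4 bounds the overlap. Section 5 proves the lower bounds. Section 6 treats load balancing and Santa Claus.

## 2 Preliminaries and Results

### 2.1 Problem Definition

There are $m\ge2$ agents and $n$ items, with a positive weight matrix $P=(p_{i,j})$. Given $f:\mathbb R_{>0}\to\mathbb R_{>0}$, let $G$ have entries $g_{i,j}=f(p_{i,j})$, and let $P\circ G$ be the entrywise product. For $w\in\mathbb R^m_{>0}$, put

$$
Z_j=\sum_i g_{i,j}w_i,\qquad x_{i,j}=\frac{g_{i,j}w_i}{Z_j},\qquad \ell_i=\sum_j p_{i,j}x_{i,j}.
$$

By [CP23, Theorem 2.2], there are parameters $w^*$, unique up to scaling, for which all loads have a common value $\ell^*$. A *run* is a sequence $w^{(0)},w^{(1)},\dots$ of positive vectors with

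$$
w_i^{(t+1)}=\ell^*\,w_i^{(t)}/\ell_i^{(t)} .
$$

The factor $\ell^*$ affects no allocation or load, so the algorithm need not know it. With this normalization, the constant sequence $w^*$ is a run.

The *imbalance* in round $t$ is $\ln(\ell^{(t)}_{\max}/\ell^{(t)}_{\min})$. For $\delta\in(0,1]$, let $T(\delta)$ be the first round with imbalance at most $\delta$ in the run started at $\mathbf 1$. We count rounds in exact arithmetic.

For a positive matrix $C$, let $\kappa_C$ be the ratio of its largest entry to its smallest. Our measure of logarithmic size is

$$
\Lambda=\lceil\ln(mn\,\kappa_P\,\kappa_G)\rceil .
$$

We use Hilbert's projective metric $d(w,w')=\max_i\ln(w_i/w'_i)-\min_i\ln(w_i/w'_i)$. The imbalance in round $t$ equals $d(w^{(t)},w^{(t+1)})$. Since $1/w_i^*=\sum_j p_{i,j}g_{i,j}/(\ell^*Z_j^*)$, we have $d(\mathbf 1,w^*)\le\Lambda$.

### 2.2 Round Complexity of Exponentiated and Generalized Proportional Allocations

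For $\alpha\notin(-1,0)$, write $\theta=1/|2\alpha+1|\le1$.

**Theorem 2.1.** *Let $f(p)=p^\alpha$ with $\alpha\notin(-1,0)$. On every instance,*
$$
T(\delta)=O\big(m^{\theta}\Lambda^3(\Lambda+\delta^{-2})\big),
$$
*with an absolute implied constant.*

**Theorem 2.2.** *Let $f(p)=p^\alpha$ with $\alpha\notin[-1,0]$. Suppose $\delta\le1/4500$ and $(\delta m)^\theta\ge6$. There is an instance with at most $m$ agents and at most $m$ items on which*
$$
T(\delta)=\Omega\big((\delta m)^\theta\,\delta^{-2}\big).
$$
*The instance has $\Lambda=O(\log m)$, uniformly over $\alpha$ bounded away from $[-1,0]$.*

For general transformation functions, we prove the following.

**Theorem 2.3.** *Let $f$ be continuous, let $I\subset(0,\infty)$ be a compact interval, and put $\Gamma=\Gamma_f(I)$.*

*(a) Every instance with weights in $I$ has $T(\delta)=O\big(\Gamma\,mn\,\Lambda^5(\Lambda+\delta^{-2})\big)$.*

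*(b) If $\Gamma\ge100$, some instance with two agents, three items and weights in $I$ has $T(1/3)>\Gamma/100$.*

**Corollary 2.4.** *For continuous $f$, the quantity $T(\delta)$ is bounded by a polynomial in $m,n,\Lambda,1/\delta$ if and only if there is a constant $C$ such that $\Gamma_f([b,a])\le C(1+\ln(a/b))^C$ for all $0<b\le a$.*

**The Remaining Exponents.** If $\alpha=0$, then $Z_j$ does not depend on $j$, and $w^{(1)}$ is canonical. If $\alpha=-1$, then $\ell_i=w_i\sum_j1/Z_j$, so $\mathbf 1$ is canonical.

If $-1<\alpha<0$ and $I=[1,\kappa]$, then $\Gamma=\kappa^{\min(-\alpha,1+\alpha)}$, and Theorem 2.3(b) gives the lower bound in Theorem 1.1. The matching upper bound is classical. Multiplication by a positive matrix $C$ contracts $d$ by a factor of at most $(\kappa_C-1)/(\kappa_C+1)$ [Bir57]. A round multiplies by $G^\top$, inverts coordinates, multiplies by $P\circ G$, and inverts again. Inversion preserves $d$, and the initial imbalance is at most $2\Lambda$. Hence $T(\delta)=O(\Gamma\log(2\Lambda/\delta))$.

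## 3 Convergence from Overlap of the Backward Walk

We regard agents $i$ and items $j$ as disjoint sets of *vertices*. For a run, write $v_t(i)=\ln w_i^{(t)}$ and $v_t(j)=\ln Z_j^{(t)}$. The share of agent $i$'s load that comes from item $j$ is

$$
y^{(t)}_{i,j}=\frac{p_{i,j}x^{(t)}_{i,j}}{\ell_i^{(t)}}=\frac{p_{i,j}\,g_{i,j}\,w_i^{(t+1)}}{\ell^*Z_j^{(t)}}. \tag{1}
$$

Thus $x^{(t)}$ sums to one over agents, and $y^{(t)}$ sums to one over items.

**Lemma 3.1.** *For runs $w$ and $\tilde w$, let $\rho_t(i)=\tilde w_i^{(t)}/w_i^{(t)}$ and $\rho_t(j)=\tilde Z_j^{(t)}/Z_j^{(t)}$. With $x$ and $y$ taken from the run $w$,*
$$
\rho_t(j)=\sum_i x^{(t)}_{i,j}\rho_t(i),\qquad
\rho_{t+1}(i)=\Big(\sum_j \frac{y^{(t)}_{i,j}}{\rho_t(j)}\Big)^{-1}\le\sum_j y^{(t)}_{i,j}\rho_t(j).
$$
*In particular, $\min_i\rho_t(i)\le\rho_s(u)\le\max_i\rho_t(i)$ for every vertex $u$ and all $s\ge t$.*

*Proof.* The first identity follows from the definition of $Z_j$. For the second, multiply $1/\tilde w_i^{(t+1)}=\sum_jp_{i,j}g_{i,j}/(\ell^*\tilde Z_j^{(t)})$ by $w_i^{(t+1)}$ and use (1). A harmonic mean is at most the corresponding arithmetic mean. Both means lie between the extreme values being averaged, which gives the last claim. ∎

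Call a run *calm* if $d(w^{(0)},w^*)\le\Lambda$ and $|\ln(\ell_i^{(0)}/\ell^*)|\le2$ for every agent.

**Observation 3.2.**

*(a) In any run, the imbalance never increases, and $\ell^{(t)}_{\min}\le\ell^*\le\ell^{(t)}_{\max}$.*

*(b) The distance between two runs never increases. If it is at most $1$, the loads of any agent in the two runs are within a factor $e$.*

*(c) Every tail of a calm run is calm. In a calm run, $|v_{t+1}(u)-v_t(u)|\le2$ for all vertices, and $|v_s(i)-v_t(i)|\le\Lambda$ for all agents. All values $v_t(i)$ lie in one interval of length $2\Lambda$, and all values $v_t(j)$ lie in one interval of length $3\Lambda$.*

*Proof.* Apply Lemma 3.1 to a run and its shift by one round, for which $\rho_t(i)=\ell^*/\ell_i^{(t)}$. This gives the monotonicity in (a) and the bound $2$ in (c).

Next, compare a run with the constant run $w^*$. The parameter of an agent maximizing $w_i^{(t)}/w_i^*$ cannot increase in round $t$, so that agent has load at least $\ell^*$. The minimum is symmetric. This proves (a).

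In a calm run, the same comparison confines all values $v_t(i)-\ln w_i^*$ to one interval of length $\Lambda$. The rest of (c) follows from $d(\mathbf 1,w^*)\le\Lambda$ and $\ln\kappa_G\le\Lambda$. Finally, (b) follows from Lemma 3.1 and $\tilde\ell_i^{(t)}/\ell_i^{(t)}=\rho_t(i)/\rho_{t+1}(i)$. ∎

**The Backward Walk.** Fix a calm run and put $W=\Lambda+1$. Let $\pi_W$ be the point mass on any agent. For $t=\Lambda,\dots,0$, define distributions on agent–item pairs by

$$
\mu_t(i,j)=\pi_{t+1}(i)\,y^{(t)}_{i,j},\qquad \nu_t(i,j)=\sigma_t(j)\,x^{(t)}_{i,j},
$$

where $\sigma_t$ is the item marginal of $\mu_t$, and $\pi_t$ is the agent marginal of $\nu_t$. All these distributions have full support when $t<\Lambda$, as do $\sigma_\Lambda$, $\nu_\Lambda$ and $\pi_\Lambda$.

The *overlap* of two distributions is $\operatorname{ov}(\mu,\nu)=\sum_e\min(\mu(e),\nu(e))$. An instance is *$K$-aperiodic* if every backward walk of every calm run has a time $0\le t<\Lambda$ with

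$$
\operatorname{ov}(\mu_t,\nu_t)\ge1/K\qquad\text{or}\qquad\operatorname{ov}(\nu_{t+1},\mu_t)\ge1/K .
$$

Taking marginals cannot decrease overlap. Hence, at that time, $\operatorname{ov}(\pi_{t+1},\pi_t)\ge1/K$ or $\operatorname{ov}(\sigma_{t+1},\sigma_t)\ge1/K$.

**Lemma 3.3.** *In a $K$-aperiodic instance, every calm run has imbalance at most $\delta$ after $O(K\Lambda^3/\delta^2)$ rounds.*

We first use Lemma 3.3 to handle the start at $\mathbf 1$.

**Lemma 3.4.** *Every $K$-aperiodic instance has $T(\delta)=O(K\Lambda^3(\Lambda+\delta^{-2}))$.*

*Proof.* Let $T_1=O(K\Lambda^3)$ be the bound of Lemma 3.3 for $\delta=1$. For $k=0,\dots,\Lambda$, start run $k$ at the vector with coordinates $(w_i^*)^{1-k/\Lambda}$. Each of these runs stays within distance $\Lambda$ of $w^*$, and consecutive runs stay within distance $1$ of each other.

We claim that run $k$ has imbalance at most $1$ in round $kT_1$. Run $0$ has imbalance zero. If the claim holds for $k$, then the loads of run $k$ in round $kT_1$ are within a factor $e$ of $\ell^*$. By Observation 3.2(b), the loads of run $k+1$ are then within a factor $e^2$ of $\ell^*$. Its tail is therefore calm, and Lemma 3.3 proves the claim for $k+1$.

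Run $\Lambda$ starts at $\mathbf 1$, and its tail from round $\Lambda T_1$ is calm. Apply Lemma 3.3 once more. ∎

### 3.1 A Heat Inequality for Lags: Proof of Lemma 3.3

Fix a calm run and a sign $\pm$. For integers $k,t\ge0$, define

$$
\Delta^k_t(u)=\pm\big(v_{t+k}(u)-v_t(u)\big),\qquad N_k(t)=\max_i\Delta^k_t(i).
$$

The quantity $\exp(\Delta^k_t)$ is the ratio of two calm runs, namely the given run and its shift by $k$, in one order or the other. By Lemma 3.1,

$$
\Delta^k_s(u)\le N_k(t)\qquad\text{for all vertices $u$ and all }s\ge t. \tag{2}
$$

Moreover, $N_0(t)=0$, $N_k(t)\le\Lambda$ and $|N_{k+1}(t)-N_k(t)|\le2$. We show that, for $k\ge1$ and $q=1/(16K)$,

$$
N_k(t+W)\le(1-2q)N_k(t)+qN_{k-1}(t)+qN_{k+1}(t). \tag{3}
$$

Put
$$
\xi=N_k(t)-N_k(t+W)\ge0,\qquad c=2N_k(t)-N_{k-1}(t)-N_{k+1}(t)\le4.
$$
Inequality (3) says that $c\le16K\xi$. This is immediate if $\xi>1/(4K)$, so assume $\xi\le1/(4K)$.

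For $0\le s\le W$, define the deficiency
$$
\phi_s(u)=1-\exp\big(\Delta^k_{t+s}(u)-N_k(t)\big)\in[0,1).
$$
Take the run in the denominator of $\exp(\Delta^k)$, from time $t$ onward. Start its backward walk at an agent attaining $N_k(t+W)$. By Lemma 3.1, for $0\le s\le\Lambda$,

$$
\mathbb E_{\pi_s}\phi_s=\mathbb E_{\sigma_s}\phi_s\le\mathbb E_{\pi_{s+1}}\phi_{s+1}\le\dots\le\mathbb E_{\pi_W}\phi_W=1-e^{-\xi}\le\xi .
$$

For some $s<\Lambda$, either $\pi_s,\pi_{s+1}$ or $\sigma_s,\sigma_{s+1}$ have overlap at least $1/K$. The sum of $\phi_s+\phi_{s+1}$ against the pointwise minimum of these two distributions is at most $2\xi$. Hence some vertex $u$ satisfies
$$
\phi_s(u)+\phi_{s+1}(u)\le2K\xi\le\tfrac12 .
$$
Since $-\ln(1-z)\le2z$ on $[0,1/2]$, we obtain

$$
\begin{aligned}
2N_k(t)-4K\xi&\le\Delta^k_{t+s}(u)+\Delta^k_{t+s+1}(u)\\
&=\Delta^{k+1}_{t+s}(u)+\Delta^{k-1}_{t+s+1}(u)\\
&\le N_{k+1}(t)+N_{k-1}(t).
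\end{aligned}
$$

The equality regroups the same four values of $v$, and the last inequality is (2). Thus $c\le4K\xi$, which proves (3).

Now let $Y_r$ be a walk on the integers that starts at $1$, moves by $+1$ or $-1$ with probability $q$ each, and otherwise stays put. Iterating (3) and using $N_0=0$ gives

$$
N_1(rW)\le\Lambda\cdot\Pr[Y_1,\dots,Y_r\ne0]=\Lambda\cdot\Pr[Y_r\in\{1,2\}],
$$

where the equality is the reflection principle. By Fourier inversion, each value of $Y_r$ has probability at most
$$
\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-2q(1-\cos\omega)\big)^r\,d\omega=O(1/\sqrt{qr}).
$$
The imbalance is the sum of $N_1$ over the two signs. In round $rW$ it is therefore $O(\Lambda\sqrt{K/r})$. Taking $r=O(K\Lambda^2/\delta^2)$ completes the proof. ∎

## 4 Aperiodicity of Proportional Allocations

We bound overlap through relative entropy, using a standard inequality.

**Fact 4.1 (Bretagnolle–Huber inequality; see [Tsy09, Lemma 2.6]).** *For any two distributions, $\operatorname{ov}(\mu,\nu)\ge\frac12\exp(-\mathrm{KL}(\mu\|\nu))$.*

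Fix a backward walk of a calm run. Let $H$ denote Shannon entropy, and let $\operatorname{avg}$ denote the average over $t=0,\dots,\Lambda-1$. Define

$$
A=\operatorname{avg}\mathrm{KL}(\mu_t\|\nu_t),\qquad B=\operatorname{avg}\mathrm{KL}(\nu_{t+1}\|\mu_t),\qquad h=\operatorname{avg}\big(H(\nu_t)-H(\mu_t)\big).
$$

For a positive matrix $C$, define
$$
S(C)=\operatorname{avg}\big(\mathbb E_{\mu_t}\ln C_{i,j}-\mathbb E_{\nu_t}\ln C_{i,j}\big).
$$
By Fact 4.1, one of the overlaps in the definition of aperiodicity is at least $\frac12e^{-\min(A,B)}$.

**Lemma 4.2.** *We have $|h|\le\ln m$, and*
$$
\big|A-h+S(G)\big|\le4,\qquad\big|B+h-S(P\circ G)\big|\le6 .
$$

We first deduce the upper bound for EP-allocations.

*Proof of Theorem 2.1.* Here $S(G)=\alpha S(P)$ and $S(P\circ G)=(\alpha+1)S(P)$. Combining the two estimates of Lemma 4.2 with coefficients $\alpha+1$ and $\alpha$ eliminates $S(P)$:

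$$
\big|(\alpha+1)A+\alpha B-h\big|\le6\big(|\alpha+1|+|\alpha|\big).
$$

Since $\alpha\notin(-1,0)$, the numbers $\alpha$ and $\alpha+1$ do not have opposite signs. In particular, $|\alpha+1|+|\alpha|=|2\alpha+1|$. As $A,B\ge0$, it follows that

$$
|2\alpha+1|\min(A,B)\le\big|(\alpha+1)A+\alpha B\big|\le\ln m+6|2\alpha+1| .
$$

The instance is therefore $2e^6m^\theta$-aperiodic, and Lemma 3.4 applies. ∎

### 4.1 The Two Entropy Estimates: Proof of Lemma 4.2

The distributions $\mu_t$ and $\nu_t$ have the same item marginal. Their entropies thus differ by a difference of two conditional entropies of the agent. Each lies in $[0,\ln m]$, so $|h|\le\ln m$.

For the other estimates, we use the identity
$$
\mathrm{KL}(\mu\|\nu)=H(\nu)-H(\mu)-(\mathbb E_\mu-\mathbb E_\nu)\ln\nu .
$$

**The estimate for $A$.** The function $\ln\nu_t(i,j)$ equals $\ln g_{i,j}+v_t(i)$ plus a function of $j$. The latter has the same expectation under $\mu_t$ and $\nu_t$. Hence

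$$
\mathrm{KL}(\mu_t\|\nu_t)=H(\nu_t)-H(\mu_t)-(\mathbb E_{\mu_t}-\mathbb E_{\nu_t})\ln g_{i,j}-(\mathbb E_{\pi_{t+1}}-\mathbb E_{\pi_t})v_t .
$$

To bound the last term, write

$$
\sum_{t=0}^{\Lambda-1}(\mathbb E_{\pi_{t+1}}-\mathbb E_{\pi_t})v_t=\mathbb E_{\pi_\Lambda}v_\Lambda-\mathbb E_{\pi_0}v_0-\sum_{t=0}^{\Lambda-1}\mathbb E_{\pi_{t+1}}(v_{t+1}-v_t). \tag{4}
$$

By Observation 3.2(c), this has absolute value at most $2\Lambda+2\Lambda$. Dividing by $\Lambda$ gives the first estimate.

**The estimate for $B$.** The distributions $\nu_{t+1}$ and $\mu_t$ have the same agent marginal. By (1), the function $\ln\mu_t(i,j)$ equals $\ln(p_{i,j}g_{i,j})-v_t(j)$ plus a function of $i$. Hence

$$
\mathrm{KL}(\nu_{t+1}\|\mu_t)=H(\mu_t)-H(\nu_{t+1})+(\mathbb E_{\mu_t}-\mathbb E_{\nu_{t+1}})\ln(p_{i,j}g_{i,j})+(\mathbb E_{\sigma_{t+1}}-\mathbb E_{\sigma_t})v_t .
$$

As in (4), the sum of the last term over $t$ has absolute value at most $3\Lambda+2\Lambda$. Replacing $\nu_{t+1}$ by $\nu_t$ in the other terms changes their sum by at most $\ln(mn)+\ln(\kappa_P\kappa_G)\le\Lambda$, by telescoping. Dividing by $\Lambda$ gives the second estimate. ∎

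### 4.2 General Transformation Functions: Proof of Theorem 2.3(a)

First, we show that $f$ is approximately monotone in one of two senses.

**Lemma 4.3.** *At least one of the following holds.*

*(i) $f(b)\le\Gamma f(a)$ for all $a,b\in I$ with $a>\Gamma^2b$.*

*(ii) $af(a)\le\Gamma\,bf(b)$ for all $a,b\in I$ with $a>\Gamma^2b$.*

*Proof.* The set of such pairs $(a,b)$ is convex. On this set, the two ratios in the definition of $\Gamma$ have product $a/b>\Gamma^2$, and the smaller is at most $\Gamma$. They are therefore never equal. By continuity, the same ratio is the smaller one throughout. ∎

We now show that the instance is $K$-aperiodic for $K=2e^9\,\Gamma mn\Lambda^2$. Lemma 3.4 then gives Theorem 2.3(a). Suppose instead that, in some backward walk of a calm run, all the overlaps in question are less than $1/K$. Fix $t<\Lambda$.

**Steps to items use large weights.** Let $E$ be the set of pairs with $p_{i,j}\le\Gamma\ell^*$. On $E$, calmness gives
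$$
x^{(t)}_{i,j}=y^{(t)}_{i,j}\,\ell^{(t)}_i/p_{i,j}\ge y^{(t)}_{i,j}/(e^2\Gamma).
$$
Both $\sigma_t(j)$ and $y^{(t)}_{i,j}$ are at least $\mu_t(i,j)$. Thus $\nu_t(i,j)\ge\mu_t(i,j)^2/(e^2\Gamma)$ on $E$. By Cauchy–Schwarz,

$$
\frac1K>\operatorname{ov}(\mu_t,\nu_t)\ge\sum_{(i,j)\in E}\frac{\mu_t(i,j)^2}{e^2\Gamma}\ge\frac{\mu_t(E)^2}{e^2\Gamma mn}.
$$

Therefore $\mu_t(E)\le1/\Lambda$.

**Steps to agents use small weights.** Let $E'$ be the set of pairs with $p_{i,j}\ge\ell^*/\Gamma$. On $E'$, equation (1) and Observation 3.2(c) give

$$
y^{(t)}_{i,j}=\frac{p_{i,j}}{\ell^*}\cdot\frac{Z_j^{(t+1)}}{Z_j^{(t)}}\cdot x^{(t+1)}_{i,j}\ge\frac{x^{(t+1)}_{i,j}}{e^2\Gamma}.
$$

Both $\pi_{t+1}(i)$ and $x^{(t+1)}_{i,j}$ are at least $\nu_{t+1}(i,j)$. Thus $\mu_t(i,j)\ge\nu_{t+1}(i,j)^2/(e^2\Gamma)$ on $E'$. The same calculation gives $\nu_{t+1}(E')\le1/\Lambda$.

**The contradiction.** Let $a$ be the weight of a pair drawn from $\mu_t$, and let $b$ be the weight of a pair drawn from $\nu_{t+1}$. We have $a>\Gamma\ell^*>\Gamma^2b$ except with probability at most $2/\Lambda$. The logarithms of the entries of $G$, and those of $P\circ G$, vary by at most $\Lambda$.

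In case (i) of Lemma 4.3, it follows that $\mathbb E[\ln f(a)-\ln f(b)]\ge-\ln\Gamma-2$. Average over $t$, and replace $\nu_{t+1}$ by $\nu_t$ at a cost of at most $1$. This gives $S(G)\ge-\ln\Gamma-3$, so Lemma 4.2 yields $A\le\ln(m\Gamma)+7$.

In case (ii), the same argument gives $S(P\circ G)\le\ln\Gamma+3$, and hence $B\le\ln(m\Gamma)+9$.

In either case, Fact 4.1 gives an overlap of at least $1/(2e^9m\Gamma)\ge1/K$, a contradiction. ∎

## 5 Lower Bounds on the Number of Rounds

### 5.1 Oscillation with Two Agents: Proof of Theorem 2.3(b)

Choose $a,b\in I$ attaining $\Gamma$. Then $\Gamma_1=f(b)/f(a)$ and $\Gamma_2=af(a)/(bf(b))$ are both at least $\Gamma$. Take

$$
P=\begin{bmatrix}a&a&b\\ b&b&a\end{bmatrix}.
$$

Write $\beta=w_1/w_2$ and $\zeta=Z_1/Z_3$. One round maps $\beta$ to $\beta'$, where

$$
\beta\zeta=\frac{1+\beta/\Gamma_1}{1+1/(\beta\Gamma_1)},\qquad
\frac{2\beta'}{\zeta}=\frac{1+2/(\zeta\Gamma_2)}{1+\zeta/(2\Gamma_2)} .
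$$

Suppose $\beta\in[1/4,2]$. The first identity gives $|\ln(\beta\zeta)|\le4/\Gamma$, so $\zeta\in[0.4,5]$. The second then gives $|\ln(2\beta'/\zeta)|\le5/\Gamma$. Thus $z_t=\ln(\sqrt2\,\beta_t)$ satisfies

$$
|z_{t+1}+z_t|\le9/\Gamma\qquad\text{whenever }|z_t|\le1 .
$$

Initially $z_0=\frac12\ln2$. By induction, $0.25\le|z_t|\le0.44$ for all $t\le\Gamma/100$. In each such round, the imbalance is
$$
|z_{t+1}-z_t|\ge2|z_t|-9/\Gamma>1/3. \qquad∎
$$

*Proof of Corollary 2.4.* For sufficiency, apply Theorem 2.3(a) to the smallest interval containing the weights. For necessity, apply Theorem 2.3(b) to any interval $I$ with $\Gamma_f(I)\ge100$. In the instance above, $\Gamma_1\Gamma_2=a/b$, so $\kappa_G\le\kappa_P$. Hence $\Lambda\le3+2\ln(\max I/\min I)$, and a polynomial bound on $T(1/3)$ gives the stated bound on $\Gamma_f(I)$. ∎

### 5.2 A Wave on a Ring: Proof of Theorem 2.2

We construct an instance in which a pattern of parameters travels around a ring and spreads very slowly.

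**The instance.** Let $R=\lfloor1/(9\delta)\rfloor\ge500$, and let $M$ be the largest even integer not exceeding $\delta m$. Then $M^\theta\ge(\delta m)^\theta/2\ge3$, and in particular $M\ge4$. There are $4R$ blocks, indexed by $k\in\mathbb Z_{4R}$. Each has $2M$ agents and $2M$ items, for a total of $m_0=8RM\le m$ of each.

Set $s=M^{1/(2\alpha+1)}$. Let $c_k=2$ for $0\le k<2R$, and let $c_k=1$ otherwise. The weights are as follows.

- Match the agents of block $k$ perfectly to its items. Matched pairs have weight $s^2$, so $g_{i,j}=M/s$ and $p_{i,j}g_{i,j}=Ms$.
- Join the items of block $k$ to the agents of block $k+1$ by a regular bipartite graph of degree $Mc_{k+1}/c_k$. These pairs have weight $1$.
- Give every other pair the weight $p_0$ satisfying $\max(p_0^\alpha,p_0^{\alpha+1})=m_0^{-6}$. This is $m_0^{-6/\alpha}$ if $\alpha>0$, and $m_0^{6/|\alpha+1|}$ if $\alpha<-1$.

We have $\ln\kappa_P\le8\ln m/\min(|\alpha|,|\alpha+1|)$ and $\kappa_G=\kappa_P^{|\alpha|}$. This gives the claimed bound on $\Lambda$.

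**The ideal run.** First replace the entries of $G$ and $P\circ G$ by zero on pairs of the third kind. Parameters are then constant on each block. Put $\hat w_k=c_kw_k$. Direct substitution gives

$$
c_kZ_k=\frac Ms\,\hat w_k+M\hat w_{k+1},\qquad
\frac{\ell_k}{\hat w_k}=\frac{Ms}{c_kZ_k}+\frac{M}{c_{k-1}Z_{k-1}} .
$$

With $q=1/(1+s)$, a round is therefore, up to a common scaling,

$$
\hat Z_k=q\hat w_k+(1-q)\hat w_{k+1},\qquad \frac1{\hat w'_k}=\frac{1-q}{\hat Z_k}+\frac q{\hat Z_{k-1}} . \tag{5}
$$

Initially $\hat w=c$, and (5) keeps every $\hat w_k$ in $[1,2]$.

Let $X_t$ be a sum of $t$ independent steps. Each step is a Bernoulli$(1-q)$ variable minus an independent Bernoulli$(q)$ variable. Applying the inequality between the arithmetic and harmonic means to (5), and using induction, gives

$$
\hat w^{(t)}_k\le\mathbb E\,c_{k+X_t},\qquad 1/\hat w^{(t)}_k\le\mathbb E\,[1/c_{k+X_t}]. \tag{6}
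$$

Since $\max(s,1/s)=M^\theta\ge3$, each step has mean of absolute value $|1-2q|\in[1/2,1]$. Its variance is $2q(1-q)\le2M^{-\theta}$.

Set $t^*=\lfloor R^2M^\theta/80\rfloor$. For $t\le t^*$, we have $\operatorname{Var}X_t\le R^2/40$. By Chebyshev's inequality, $|X_t-\mathbb EX_t|<R-1$ with probability at least $0.9$.

Suppose $\mathbb EX_t$ is within $1$ of $R$ modulo $4R$. Then (6) gives $1/\hat w_0^{(t)}\le0.55$ and $\hat w^{(t)}_{2R}\le1.1$, so
$$
\ln\big(\hat w^{(t)}_0/\hat w^{(t)}_{2R}\big)\ge\tfrac12 .
$$
If instead $\mathbb EX_t$ is within $1$ of $3R$, this logarithm is at most $-1/2$. Between rounds $t^*-8R$ and $t^*$, the mean travels all the way around the ring in steps of length at most $1$. Both cases therefore occur. Consequently, $\ln(w_0/w_{2R})$ changes by at least $1$ between two rounds of this window.

**Restoring the remaining pairs.** Along the ideal run, all parameters lie in $[1/2,2]$ and all values $Z_j$ lie in $[1,m_0^2]$. At such a point, pairs of the third kind add at most $2m_0^{-5}$ to each $Z_j$. They also contribute at most $m_0^{-5}$ to each sum $\sum_jp_{i,j}g_{i,j}/Z_j$, whose ideal value is at least $m_0^{-2}$. The true and ideal updates of this point are thus within distance $2m_0^{-3}$.

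The true update does not increase distances, and $t^*\le m_0^2$. Hence the true and ideal runs stay within distance $2/m_0$ up to round $t^*$. In the true run, the logarithm of some ratio of two parameters changes by at least $1-4/m_0$ within the window. Its change in a single round is at most the imbalance. Some round $t\ge t^*-8R$ therefore has imbalance at least

$$
\frac{1-4/m_0}{8R}>\frac1{9R}\ge\delta .
$$

Imbalance never increases, and $R^2M^\theta/160\ge8R+1$. We conclude that
$$
T(\delta)>t^*-8R\ge R^2M^\theta/160=\Omega\big((\delta m)^\theta\delta^{-2}\big). \qquad∎
$$

## 6 Application to Load Balancing and Santa Claus

Let $\ell^{\mathrm{MKS}}$ and $\ell^{\mathrm{SNT}}$ be the optimal fractional makespan and Santa Claus value.

**Theorem 6.1.** *Let $0<\epsilon\le1/2$ and $|\alpha|=(\ln m)/\epsilon$. After $O(\epsilon^{-5}\log^4m\,\log^4(2n\kappa_P))$ rounds, the EP-allocation has minimum load at least $e^{-2\epsilon}\ell^{\mathrm{SNT}}$ if $\alpha>0$, and maximum load at most $e^{2\epsilon}\ell^{\mathrm{MKS}}$ if $\alpha<0$.*

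*Proof.* We have $|\alpha|>1$, $m^\theta\le m^{1/|\alpha|}=e^\epsilon$, and $\Lambda=O(\epsilon^{-1}\log m\log(2n\kappa_P))$. By Theorem 2.1 and Observation 3.2(a), all loads are within a factor $e^\epsilon$ of $\ell^*$ after the stated number of rounds.

It remains to compare $\ell^*$ with the optimum, which is a routine duality argument. Let $u_i=(w_i^*)^{1/\alpha}$. For a fixed item $j$, put $b_i=u_ip_{i,j}$. The canonical allocation satisfies
$$
\sum_ib_ix_{i,j}=\frac{\sum_ib_i^{\alpha+1}}{\sum_ib_i^\alpha}.
$$
If $\alpha>0$, convexity of $z^{1+1/\alpha}$ shows that this is at least $(\frac1m\sum_ib_i^\alpha)^{1/\alpha}\ge e^{-\epsilon}\max_ib_i$. Summing over items and comparing with an optimal allocation gives

$$
\ell^*\sum_iu_i\ge e^{-\epsilon}\sum_j\max_iu_ip_{i,j}\ge e^{-\epsilon}\ell^{\mathrm{SNT}}\sum_iu_i .
$$

If $\alpha<-1$, the function $z^{1+1/\alpha}$ is concave, and the same quotient is at most $(\frac1m\sum_ib_i^\alpha)^{1/\alpha}\le e^\epsilon\min_ib_i$. Summing over items gives $\ell^*\le e^\epsilon\ell^{\mathrm{MKS}}$. ∎

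## 7 Conclusion and Future Directions

The load-equalizing iteration converges for every transformation function, but its worst-case number of rounds ranges from polylogarithmic to exponential. We determined this number up to polynomial factors for every continuous function. For every fixed exponent and small fixed accuracy, we determined it up to logarithmic factors.

Two gaps remain. When $\delta$ tends to zero, Theorems 2.1 and 2.2 differ by a factor of $\delta^{-\theta}$ besides logarithms. We expect the lower bound to be the right one for $\delta\ge1/m$. Also, our upper bound grows polynomially with $|\alpha|$ through $\Lambda$, and we do not know the correct power. Finding it would give the true dependence on $\epsilon$ in Theorem 6.1.
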